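\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{Rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pa}{\partial}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[Feedback Control of Burgers Turbulence]{Thresholds and Sharp Rates for the Feedback Control of Burgers Turbulence Driven by L\'evy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

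\begin{abstract}
We study how far a distributed control can reduce the mean energy dissipation of the stochastic Burgers equation on an interval as the viscosity vanishes. For every nonzero, centered, square integrable additive L\'evy noise, controls bounded by $\rho$ in $L^2$ leave a dissipation that stays away from zero. For Gaussian noise with covariance $(-\Delta)^{-\kappa}$ and large $\rho$, the least dissipation has order $\rho^{-3(2\kappa-1)/(3-4\kappa)}$ if $1/2<\kappa<3/4$, and its logarithm has order $-\rho^{3/2}$ if $\kappa>3/4$. For the same noise, controls bounded only in mean square can remove the dissipation if and only if $\kappa>3/4$. For bounded jumps of exact H\"older exponent $\theta$, the two thresholds are $\theta=1/2$ and $\theta=1/3$, and we find the rates on both sides of the first.
\end{abstract}

\maketitle

\section{Introduction}

A basic aim of flow control is to reduce the turbulence of a randomly forced fluid by means of a body force. The stochastic Burgers equation has been a test case for this problem since the work of Choi, Temam, Moin and Kim \cite{CTMK}. Da Prato and Debussche \cite{DD1,DD2} minimized its enstrophy under Gaussian noise by solving a Hamilton--Jacobi--Bellman (HJB) equation. Mohan, Sakthivel and Sritharan \cite{MSS1} carried this approach over to L\'evy noise, assuming an exponential moment estimate. Their controls satisfy $\|U\|\le\rho$ in $L^2$, and their model covariance for the Gaussian part is $A^{-\kappa}$ with $1/2<\kappa<1$, where $A$ is the Dirichlet operator $-\pa_\xi^2$. HJB equations with jumps are studied for other models in \cite{MSS2,BGPZ,GM}, and stabilization of the deterministic Burgers equation is proved in \cite{Shi}.

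These works keep the viscosity $\nu$ fixed, whereas turbulence appears as $\nu\to0$. Without control, the energy balance makes the mean dissipation, which is $\nu$ times the time averaged enstrophy, equal to the power supplied by the noise. This regime is well understood; see \cite{EKMS,BK}, and \cite{YBD} for L\'evy noise. A control can absorb energy, so the balance no longer gives a lower bound. This leaves open the question behind the enstrophy cost: can the best control suppress the turbulence, and if not, how much remains? We know of no earlier answer.

In this paper we answer the question for additive, centered, square integrable L\'evy noise. If the noise is not zero, no control with $\|U\|\le\rho$ makes the dissipation vanish with $\nu$. The least dissipation $\cE$ that remains as $\nu\to0$ behaves as follows for large $\rho$:
\[
\begin{array}{l|ll}
\text{Gaussian, covariance }A^{-\kappa}
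&\cE\asymp\rho^{-\frac{3(2\kappa-1)}{3-4\kappa}}\ \ (\frac12<\kappa<\frac34),
&\log\frac1\cE\asymp\rho^{3/2}\ \ (\kappa>\frac34),\\[6pt]
\text{jumps, H\"older exponent }\theta
&\cE\asymp\rho^{-\frac{2\theta}{1-2\theta}}\ \ (0<\theta<\frac12),
&\log\frac1\cE\asymp\sqrt\rho\log\rho\ \ (\theta>\frac12).
\end{array}
\]
In the second row the jumps are bounded and square integrable in $C^\theta$, and the power law also requires them to be no smoother; see Assumption \ref{ass}. Thus there is a transition at $\kappa=3/4$, inside the range considered in \cite{MSS1}. If the control is bounded only in mean square, the transition is a dichotomy. For Gaussian noise with covariance $A^{-\kappa}$, the dissipation can be removed exactly when $\kappa>3/4$. For jumps as above, it can be removed when $\theta>1/3$ and cannot when $\theta<1/3$.

The exponents have a simple explanation. A velocity increment $u$ across a distance $\ell$ steepens with acceleration $u^2/\ell$. A control of size $\rho$ can therefore hold increments up to $\sqrt{\rho\ell}$, and then absorbs a power of at most $\rho^{3/2}\ell^{1/2}$. The Gaussian noise supplies the power $\ell^{2\kappa-1}$ to the scales below $\ell$, while a single jump creates an increment $\ell^\theta$.

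Our lower bounds come from a K\'arm\'an--Howarth--Monin identity for nonquadratic functions of increments. Such identities are due to Polyakov \cite{Pol} and to Goldman, Josien and Otto \cite{GJO}; see also \cite{GP}. We use one-sided convex functions, for which the nonlinearity and the noise act in the same direction. For the upper bounds we split the noise into dyadic bands, transport each band by the coarser ones, and damp it at its own rate. Transport by the coarser scales is familiar from \cite{Ise,AV}. We also use Lipschitz truncation, as in \cite{AF}, and an exponential estimate in the manner of Pinelis \cite{Pin}. The two jump thresholds have deterministic relatives: the $C^{1/2}$ regularity of continuous solutions with bounded source \cite{CMP}, and Onsager's exponent $1/3$ \cite{CET}. No HJB equation and no result of \cite{MSS1} is used.

Section 2 formulates the problem and the hypotheses. Section 3 derives the scale-by-scale balance, and Section 4 turns it into lower bounds for arbitrary controls. Section 5 constructs the feedback controls. The main results, Theorems \ref{main1} and \ref{main2}, are stated and proved in Section 6.

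\section{Mathematical Formulation}

For $0<\nu\le1$, consider the controlled Burgers equation started from rest:
\begin{equation}\label{eq}
\left\{
\begin{aligned}
&\mathrm{d}X=[\nu\pa^2X+X\pa X+U]\dd t+\mathrm{d}L,\qquad (\xi,t)\in(0,1)\times(0,\infty),\\
&X(0,t)=X(1,t)=0,\qquad X(\xi,0)=0.
\end{aligned}
\right.
\end{equation}
Here $\pa=\pa_\xi$, $U$ is the control and $L$ is the noise. For a real process $Y$ we write
\[
\av{Y}_T=\frac1T\,\E\int_0^TY(t)\dd t,\qquad \av{Y}=\limsup_{T\to\infty}\av{Y}_T .
\]

\subsection{Functional Setting}
Let $H=L^2(0,1)$, $V=H^1_0(0,1)$ and $B(x)=x\pa x$. The Dirichlet operator $A=-\pa^2$ has eigenfunctions $e_k=\sqrt2\sin k\pi\xi$ and eigenvalues $\pi^2k^2$.

We identify $H$ with the odd functions on $\T=\mathbb R/2\mathbb Z$, so that \eqref{eq} becomes a periodic problem. The circle $\T$ carries the normalized Lebesgue measure. We write $|\cdot|_p$ for the norm of $L^p(\T)$, and $\|\cdot\|$, $(\cdot,\cdot)$ for the norm and inner product when $p=2$. The increment $\delta_hx=x(\cdot+h)-x$ has mean zero, so
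\begin{equation}\label{mean}
|\delta_hx|_1=2|(\delta_hx)_+|_1=2|(\delta_hx)_-|_1 .
\end{equation}

\subsection{L\'evy Noise and Hypotheses}
We work on a filtered probability space satisfying the usual conditions. It carries a cylindrical Wiener process $W$ on $H$ and an independent compensated Poisson random measure $\widetilde N$ with intensity $\mathrm{d}t\,\mu(\mathrm{d}z)$ on $(0,\infty)\times\cZ$, both relative to the filtration. Throughout,
\begin{equation}\label{noise}
L(t)=Q^{1/2}W(t)+\int_0^t\!\!\int_\cZ G(z)\widetilde N(\mathrm{d}s,\mathrm{d}z),
\qquad \operatorname{Tr}Q+\int_\cZ\|G\|^2\dd\mu<\infty .
\end{equation}
We write $G=0$ if $G$ vanishes $\mu$-a.e. Each result below says which of the following conditions it needs.

\begin{Ass}\label{ass}
Let $\kappa>1/2$ and $0<\theta\le1$.
\begin{itemize}
\item[$(\mathrm G_\kappa)$] $Q\le CA^{-\kappa}$ for some $C$.
\item[$(\mathrm G'_\kappa)$] $Q\ge cA^{-\kappa}$ for some $c>0$.
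\item[$(\mathrm J_\theta)$] $\sup_z\|G(z)\|_{C^\theta(\T)}<\infty$ and $\int_\cZ\|G\|^2_{C^\theta(\T)}\dd\mu<\infty$.
\item[$(\mathrm J'_\theta)$] $\liminf_{h\downarrow0}h^{-\theta}|\delta_hG(z)|_1>0$ for $z$ in a set of positive $\mu$-measure.
\end{itemize}
\end{Ass}

\begin{example}
The covariance $Q=A^{-\kappa}$ satisfies $(\mathrm G_\kappa)$ and $(\mathrm G'_\kappa)$; the second is the nondegeneracy inequality of \cite{MSS1}. Jumps that are bounded and square integrable in $V$ satisfy $(\mathrm J_{1/2})$. If $\mu$ is a nonzero L\'evy measure on $\cZ=[-1,1]$ and $0<\theta<1$, then $G(z)=z\sum_{j\ge0}2^{-j\theta}e_{2^j}$ satisfies $(\mathrm J_\theta)$ and $(\mathrm J'_\theta)$. For the latter, bound $|\delta_hG|_1$ below by the Fourier coefficient with $1/2\le2^jh\le1$.
\end{example}

\subsection{Admissible Controls}
A control is \emph{admissible} if it is progressively measurable, $H$-valued, and $\av{\|U\|^2}_T<\infty$ for all $T$. By the standard theory, after subtracting the stochastic convolution (see \cite{PZ}), equation \eqref{eq} then has a unique solution. It is c\`adl\`ag in $H$, belongs to $L^2(\Omega;L^\infty(0,T;H)\cap L^2(0,T;V))$, and satisfies
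\begin{equation}\label{energy}
\nu\av{\|\pa X\|^2}_T=\tfrac12\E\|L(1)\|^2+\av{(U,X)}_T-\tfrac1{2T}\E\|X(T)\|^2 .
\end{equation}
The \emph{mean dissipation} and the \emph{mean square size} of $U$ are
\[
\cD_\nu(U)=\nu\av{\|\pa X\|^2},\qquad \cP(U)=\av{\|U\|^2}.
\]
Let $\mathscr U_\rho$ be the set of admissible controls with $\|U(t)\|\le\rho$, and put
\[
\cE_\nu(\rho)=\inf_{U\in\mathscr U_\rho}\cD_\nu(U),\qquad
\underline\cE(\rho)=\inf_{0<\nu\le1}\cE_\nu(\rho),\qquad
\overline\cE(\rho)=\limsup_{\nu\to0}\cE_\nu(\rho).
\]
The long-run version of the cost in \cite{MSS1} is $\av{\|\pa X\|^2+\frac12\|U\|^2}$. Its infimum over $\mathscr U_\rho$ differs from $\cE_\nu(\rho)/\nu$ by at most $\rho^2/2$.

Constants $c,C>0$ may depend on the noise and on fixed exponents. They never depend on $\nu$ or $U$, and they depend on $\rho$ only where we say so. The notation $f\asymp g$ means $cg\le f\le Cg$.

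\section{The Scale-by-Scale Balance}

For $0<\ell\le2$, let $w_\ell$ be the probability measure $2\ell^{-2}(\ell-h)\dd h$ on $[0,\ell]$. For $a\ge0$ define
\[
\Phi_{\ell,a}(x)=\int\|(\delta_hx+a)_+\|^2\,w_\ell(\mathrm{d}h),\qquad \Phi_\ell=\Phi_{\ell,0}.
\]
This functional is convex and continuously differentiable on $H$, with
\begin{equation}\label{DPhi}
(D\Phi_{\ell,a}(x),u)=2\int\big((\delta_hx+a)_+,\delta_hu\big)\,w_\ell(\mathrm{d}h),
\qquad \|D\Phi_{\ell,a}(x)\|\le4\Phi_{\ell,a}(x)^{1/2}.
\end{equation}

\begin{Lem}\label{flux}
For $x\in V$ we have $(D\Phi_{\ell,a}(x),B(x))\ge-4a^3/(3\ell)$ and
\[
(D\Phi_\ell(x),B(x))\ge\frac1{3\ell}\int|(\delta_hx)_+|_3^3\,w_\ell(\mathrm{d}h)\ge\frac{\Phi_\ell(x)^{3/2}}{3\ell}.
\]
\end{Lem}

\begin{proof}
Write $F(s)=(s+a)_+^2$ and $\delta=\delta_hx$. Then $\delta_hB(x)=\delta\,\pa_h\delta+x\,\pa\delta$ and $\pa x=\pa_h\delta-\pa\delta$. Integration by parts gives $\int_\T F'(\delta)x\,\pa\delta=-\int_\T F(\delta)\pa_h\delta$. Hence
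\[
\int_\T F'(\delta)\,\delta_hB(x)=\pa_h\int_\T g(\delta),\qquad
g(r)=\int_0^r\big(sF'(s)-F(s)\big)\dd s=\int_0^r(s^2-a^2)1_{s>-a}\dd s .
\]
Integrate against $w_\ell$ and then by parts in $h$. The boundary terms vanish, so
\[
(D\Phi_{\ell,a}(x),B(x))=\frac2{\ell^2}\int_0^\ell\!\int_\T g(\delta_hx)\dd h .
\]
We always have $g\ge-2a^3/3$, and $g(r)=r_+^3/3$ when $a=0$. The density of $w_\ell$ is at most $2/\ell$, and Jensen's inequality gives the last bound.
\end{proof}

In the rest of this section and in Section 4, fix $\nu$ and an admissible $U$ with $\cP(U)<\infty$, and write $\cD=\cD_\nu(U)$. As we seek lower bounds, we may assume $\cD<\infty$. By Poincar\'e's inequality there are $T_n\to\infty$ with $\sup_n\E\|X(T_n)\|^2<\infty$. Let $\M[Y]$ be the limit of $\av{Y}_{T_n}$ along a fixed free ultrafilter. Then $\M$ is linear and monotone, it obeys H\"older's inequality, $\M[1]=1$, and $\M[Y]\le\av{Y}$.

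The Gaussian noise enters through
\[
\sigma^2(\xi,h)=\sum_k|\delta_hQ^{1/2}e_k(\xi)|^2,\qquad
\Sigma_{\ell,a}(x)=\int\!\!\int_\T1_{\{\delta_hx>-a\}}\,\sigma^2(\cdot,h)\,w_\ell(\mathrm{d}h).
\]

\begin{Lem}\label{balance}
Let $\Phi=\Phi_{\ell,a}$, and let $\psi\in C^1([0,\infty))$ be convex with $0\le\psi'\le1$. Put
\[
\mathcal J(x)=\int_\cZ\int_{\Phi(x)}^{\Phi(x+G(z))}\big(\psi'(s)-\psi'(\Phi(x))\big)\dd s\,\mu(\mathrm{d}z)\ \ge0 .
\]
Then
\[
\M\Big[\psi'(\Phi(X))\Big(\big(D\Phi(X),B(X)+U\big)+\Sigma_{\ell,a}(X)\Big)+\mathcal J(X)\Big]\le8\cD .
\]
\end{Lem}

\begin{proof}
First mollify $\psi$ and $F(s)=(s+a)_+^2$, keeping $0\le F''\le2$. Then $D\Phi$ maps $V$ continuously into $V$ with linear growth. It\^o's formula for $\psi(\Phi(X))$ follows by applying the finite-dimensional formula to Fourier truncations of $X$ and passing to the limit.

The viscous term is at least $-8\nu\|\pa X\|^2$, because $\|\delta_h\pa X\|\le2\|\pa X\|$. The Gaussian term containing $\psi''$ is nonnegative, and we drop it. By convexity, $(D\Phi(x),G)\le\Phi(x+G)-\Phi(x)$, so the jump compensator is at least $\mathcal J(X)$. The stochastic integrals are martingales, since $\|D\Phi(x)\|\le C(1+a+\|x\|)$.

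Now remove the mollification, using dominated convergence for the first order terms and Fatou's lemma for the nonnegative second order terms. Take expectations at time $T_n$ and divide by $T_n$. The boundary term tends to zero because $\psi\circ\Phi$ grows at most quadratically.
\end{proof}

\section{A-priori Estimates for Arbitrary Controls}

We begin with a bound for every nonzero noise. A state of norm much larger than $\sqrt\rho$ must dissipate, and the noise reaches such states whatever the control does.

\begin{Pro}\label{low1}
Let $\rho\ge2$ and $U\in\mathscr U_\rho$. If $Q\ne0$, then $\cD\ge\exp(-C\rho^{3/2})$. If $G\ne0$, then $\cD\ge\exp(-C\sqrt\rho\log\rho)$.
\end{Pro}

\begin{proof}
Take $\ell=2$. Since $\|(\delta_hx)_-\|=\|(\delta_{2-h}x)_+\|$, Parseval's identity gives
\[
\Phi_2(x)\ge\frac14\int_0^2\min(h,2-h)\|\delta_hx\|^2\dd h\ge c\|x\|^2 .
\]
By \eqref{DPhi} and Lemma \ref{flux}, $(D\Phi_2,B+U)\ge\Phi_2^{3/2}/12$ wherever $\Phi_2\ge48\rho$. Apply Lemma \ref{balance} with $\psi'=0$ on $[0,48\rho]$ and $\psi'=1$ on $[96\rho,\infty)$. For $R=C_1\sqrt\rho$ with $C_1\ge1$ large, we obtain
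\begin{equation}\label{tail}
\M\big[\|X\|^21_{\|X\|>R}\big]\le C\cD .
\end{equation}

If $Q\neq0$, choose $e=e_k$ with $(Qe,e)>0$ and set $\beta=\mu_0=0$. For the jump estimate, choose $e=\pm e_k$ and $\beta>0$ such that $\mu_0=\mu\{\beta\le(G,e)\le2\beta\}>0$. The drift of $y=(X,e)$ is bounded in absolute value by $C(\rho+\|X\|^2)$.

For $\lambda\ge1$, let $\chi$ be a convex $C^2$ function with bounded second derivative, equal to $e^{\lambda y}$ for $y\le R+2\beta$, and with $\chi'\le2\lambda e^{\lambda(R+2\beta)}$. All second order terms in It\^o's formula for $\chi(y)$ are nonnegative. On $\{\|X\|\le R\}$, the drift of $\chi(y)$ is therefore at least
\[
e^{\lambda y}\Big[\tfrac12(Qe,e)\lambda^2+\mu_0(e^{\lambda\beta}-1-\lambda\beta)-C\rho\lambda\Big].
\]
The bracket is at least $1$ for $\lambda=C_2\rho$ in the Gaussian case, and for $\lambda=C_2\log\rho$ in the jump case. On $\{\|X\|>R\}$, the drift is at least $-C\lambda e^{\lambda(R+2\beta)}\|X\|^2$. Since $\chi$ is Lipschitz, the $\M$-average of the drift is zero. Hence
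\[
e^{-\lambda R}\le C\lambda e^{\lambda(R+2\beta)}\,\M\big[\|X\|^21_{\|X\|>R}\big],
\]
and \eqref{tail} gives both claims.
\end{proof}

Rough noise forces dissipation at small scales, without any large deviation.

\begin{Pro}\label{low2}
Assume $(\mathrm G'_\kappa)$, and let $\cP(U)\le\rho^2$ with $\rho\ge1$.
\begin{itemize}
\item[(i)] If $\kappa<3/4$, then $\cD\ge c\rho^{-3(2\kappa-1)/(3-4\kappa)}$.
\item[(ii)] If $\kappa=3/4$, then $\cD\ge c(\rho)>0$.
\end{itemize}
\end{Pro}

\begin{proof}
The function $\sigma^2$ is additive in $Q$. Thus, for $0<h\le1/8$ and almost every $\xi$,
\begin{equation}\label{sigma}
\sigma^2(\xi,h)\ge c\sum_kk^{-2\kappa}\cos^2\big(k\pi(\xi+h/2)\big)\sin^2(k\pi h/2)\ge ch^{2\kappa-1}.
\end{equation}
For the last step, pair each $k\in[1/(4h),1/(2h)]$ with $2k$ and use $\cos^2t+\cos^22t\ge7/16$.

Let $\ell\le1/8$ and set
\[
m(\ell)^3=\M\int|(\delta_hX)_+|_3^3\,w_\ell(\mathrm{d}h),\qquad
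I(\ell,a)=\big|\M\big[(D\Phi_{\ell,a}(X),U)\big]\big|<\infty .
\]
Lemmas \ref{flux} and \ref{balance}, with $a=0$ and $\psi'=1$, give
\begin{equation}\label{m3}
\frac{m(\ell)^3}{3\ell}\le8\cD+I(\ell,0).
\end{equation}
By \eqref{DPhi}, $I(\ell,a)\le4\rho(m(\ell)+a)$. Consequently
\begin{equation}\label{m}
m(\ell)\le C(\rho\ell)^{1/2}+C(\cD\ell)^{1/3}.
\end{equation}

Next take $a>8m(\ell)$. By \eqref{mean} and Markov's inequality, the average of $1_{\{\delta_hX\le-a\}}$ over $\xi$, $w_\ell$ and $\M$ is at most $1/8$. Since $w_\ell([\ell/2,\ell])=1/4$, estimate \eqref{sigma} yields $\M[\Sigma_{\ell,a}(X)]\ge c\ell^{2\kappa-1}$. The two lemmas now give
\[
c\ell^{2\kappa-1}\le8\cD+\frac{4a^3}{3\ell}+I(\ell,a).
\]
Let $a\downarrow8m(\ell)$, noting that $I$ is Lipschitz in $a$, and use \eqref{m3}. We arrive at
\begin{equation}\label{key}
\ell^{2\kappa-1}\le C\big(\cD+I(\ell,0)+I(\ell,8m(\ell))\big).
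\end{equation}

(i) By \eqref{m} and Young's inequality, $\rho\,m(\ell)\le C(\rho^{3/2}\ell^{1/2}+\cD)$. Therefore
\[
\ell^{2\kappa-1}\le C\big(\cD+\rho^{3/2}\ell^{1/2}\big).
\]
The choice $\ell=c\rho^{-3/(3-4\kappa)}$, with $c$ small, proves (i).

(ii) Here constants may depend on $\rho$. We show that each scale uses up a fixed share of the control. Let $\ell=2^{-j}$ with $j\ge3$ and $\cD\le\ell^{1/2}$. For $n\ge1$ put $\ell'=2^{-n}\ell$. By \eqref{m},
\[
m(\ell)\le C\ell^{1/2},\qquad m(\ell')\le C2^{-n/3}\ell^{1/2}.
\]
Write $U=U^{\rm lo}+U^{j}+U^{\rm hi}$, where the three parts contain the wave numbers below, in, and above $[2^{j-n},2^{j+n}]$. Let $f_h=(\delta_hX+a)_+$ with $a\in\{0,8m(\ell)\}$, and insert the splitting in \eqref{DPhi}.

Since $\|\delta_hU^{\rm lo}\|\le C2^{-n}\|U\|$ for $h\le\ell$, the first two parts contribute at most $C\ell^{1/2}(2^{-n}+u_j)$ to $I(\ell,a)$, where $u_j^2=\M[\|U^j\|^2]$.

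For the third part, let $\Pi$ be the projection onto the wave numbers $|k|>1/\ell'$. For those $k$ we have $\int\cos(k\pi h')\,w_{\ell'}(\mathrm{d}h')\le4/\pi^2$. Hence, by interpolation and \eqref{mean},
\[
\|\Pi f_h\|\le C\int\|\delta_{h'}f_h\|\,w_{\ell'}(\mathrm{d}h')
\le C|f_h|_3^{3/4}\int|(\delta_{h'}X)_+|_1^{1/4}\,w_{\ell'}(\mathrm{d}h').
\]
So $U^{\rm hi}$ contributes at most $Cm(\ell)^{3/4}m(\ell')^{1/4}\le C2^{-n/12}\ell^{1/2}$. Now \eqref{key} becomes
\[
1\le C\big(2^{j/2}\cD+2^{-n/12}+u_j\big).
\]
Fix $n$ large. Then $u_j\ge c$ for every $j\ge3$ with $2^{j/2}\cD\le c$. But $\sum_ju_j^2\le(2n+1)\rho^2$, so the number of such $j$ is bounded in terms of $\rho$. This proves (ii).
\end{proof}

\begin{Pro}\label{low3}
Assume $(\mathrm J'_\theta)$, and let $\rho\ge1$.
\begin{itemize}
\item[(i)] If $\theta<1/2$ and $U\in\mathscr U_\rho$, then $\cD\ge c\rho^{-2\theta/(1-2\theta)}$.
\item[(ii)] If $\theta<1/3$ and $\cP(U)\le\rho^2$, then $\cD\ge c\rho^{-4\theta/(1-3\theta)}$.
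\end{itemize}
\end{Pro}

\begin{proof}
By \eqref{mean}, $\omega(x)=\int|(\delta_hx)_+|_1\,w_\ell(\mathrm{d}h)$ is a seminorm, and $\omega^2\le\Phi:=\Phi_\ell$. By $(\mathrm J'_\theta)$, there are $c_0,\ell_0>0$ and a set $\cZ_0$ of positive measure such that
\[
\omega(G(z))\ge4b,\qquad b:=c_0\ell^\theta,\qquad\text{for } z\in\cZ_0,\ \ell\le\ell_0 .
\]
We use a function $\psi$ with $\psi'(b^2)=1/2$ and $\psi'=1$ on $[4b^2,\infty)$. If $\Phi(x)\le b^2$, then $\Phi(x+G(z))\ge9b^2$ on $\cZ_0$, so $\mathcal J(x)\ge\frac52\mu(\cZ_0)b^2$. If $\Phi(x)>b^2$, then $\psi'(\Phi(x))\ge1/2$. Since $b/\ell\ge c$, in both cases
\begin{equation}\label{either}
\psi'(\Phi(x))\frac{\Phi(x)^{3/2}}{6\ell}+\mathcal J(x)\ge cb^2 .
\end{equation}

(i) Require also $\psi'=0$ on $[0,b^2/2]$. Take $\ell=c\rho^{-1/(1-2\theta)}$ with $c$ so small that $\ell\le\ell_0$ and $b^2\ge48\rho\ell$. Wherever $\psi'(\Phi)\ne0$,
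\[
(D\Phi,B+U)\ge\frac{\Phi^{3/2}}{3\ell}-4\rho\,\Phi^{1/2}\ge\frac{\Phi^{3/2}}{6\ell}.
\]
Lemma \ref{balance} and \eqref{either} give $\cD\ge cb^2$.

(ii) Take $\psi'(s)=\min(1,\sqrt s/(2b))$. By Young's inequality,
\[
4\psi'(\Phi)\|U\|\Phi^{1/2}\le\psi'(\Phi)\frac{\Phi^{3/2}}{6\ell}+\frac{12\ell}{b}\|U\|^2 .
\]
Hence $cb^2\le8\cD+12\ell\rho^2/b$. Choose $\ell=c\rho^{-2/(1-3\theta)}$ with $c$ small.
\end{proof}

\section{Construction of the Feedback Controls}

Throughout this section we assume $(\mathrm G_\kappa)$ and $(\mathrm J_\theta)$. Constants do not depend on the number of bands $J\ge1$.

\subsection{Dyadic Decomposition}
Let $k_j=2^j$. Let $P_j$ be the Fourier multiplier with symbol $\varphi(k/2^j)$, where $\varphi$ is smooth, even, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Put
\[
L_j=(P_j-P_{j-1})L\quad(0\le j<J),\qquad L_J=L-P_{J-1}L .
\]
Since $P_{-1}=0$ on $H$, the bands sum to $L$.

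\begin{Lem}\label{bands}
Let $Z$ be $L_j$ with $j\le J$, or $k_j^{-i}\pa^iL_j$ with $j<J$ and $i\in\{1,2\}$. Write $Z=\sum_n\beta_n\phi_n+\iint\zeta\,\mathrm{d}\widetilde N$, where the $\beta_n$ are independent Brownian motions. For $2\le p<\infty$ and $1/p+1/p'=1$,
\[
\Big|\sum_n\phi_n^2\Big|_\infty\le s_j^2,\quad
\sum_n(\phi_n,f)^2\le s_j^2k_j^{-2/p}|f|_{p'}^2,\quad
|\zeta|_\infty\le r_j,\quad \int_\cZ|\zeta|_\infty^2\dd\mu\le r_j^2 .
\]
Here $s_j=Ck_j^{1/2-\kappa}$ and $r_j=Ck_j^{-\theta}$, with $C$ independent of $p$. If $G=0$, we take $r_j=0$.
\end{Lem}

\begin{proof}
By $(\mathrm G_\kappa)$,
\[
\sum_n(\phi_n,f)^2\le C\sum_{|k|\ge k_j/2}|k|^{-2\kappa}|\hat f(k)|^2
\le Ck_j^{1-2\kappa}\min\big(|f|_1^2,\,k_j^{-1}|f|_2^2\big).
\]
The $L^1$ bound gives the first claim, and the Riesz--Thorin theorem gives the second. The last two follow from $(\mathrm J_\theta)$ and the usual Littlewood--Paley bounds for H\"older functions.
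\end{proof}

Both controls are built from a system of the form
\begin{equation}\label{sys}
\mathrm{d}v_j=[\nu\pa^2v_j+b_j\pa v_j-\Gamma_jv_j]\dd t+\mathrm{d}L_j,\qquad v_j(0)=0,\qquad0\le j\le J,
\end{equation}
where $b_j$ is odd, $\Gamma_j\ge0$ is even, and both depend only on $v_0,\dots,v_j$. We set
\[
v=\sum_{j<J}v_j,\qquad Y=v+v_J,\qquad b_J=Y .
\]
Summing over $j$ shows that $Y$ solves \eqref{eq} with the control
\begin{equation}\label{U0}
U^\circ=-\sum_{j\le J}\Gamma_jv_j+\sum_{j<J}(b_j-Y)\pa v_j .
\end{equation}
No derivative of $v_J$ appears in \eqref{U0}. In both constructions $\Gamma_J\ge|\pa v|$ pointwise. The energy equality for $v_J$ then gives $2\nu\av{\|\pa v_J\|^2}\le s_J^2+r_J^2$, and so
\begin{equation}\label{D0}
\cD_\nu(U^\circ)\le s_J^2+r_J^2+2\nu\av{\|\pa v\|^2}.
\end{equation}

The equations \eqref{sys} are solved one after another. For $j<J$ the noise is finite-dimensional and smooth, so parabolic $L^p$ theory for $v_j-L_j$ justifies the It\^o formulas below. The last equation is a viscous Burgers equation whose extra coefficients are pathwise bounded on finite time intervals. Our controls are causal functions of $L$. Since $L$ can be recovered from the past of the state and the control, they are feedbacks with memory.

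\subsection{Controls Bounded in Mean Square}

\begin{Pro}\label{up1}
If $\kappa>3/4$ and $\theta>1/3$, there are admissible controls $U_\nu$ such that $\sup_{0<\nu\le1}\cP(U_\nu)<\infty$ and $\cD_\nu(U_\nu)\to0$ as $\nu\to0$.
\end{Pro}

\begin{proof}
Let $p\ge4$ be an even integer, to be chosen large, and put $K_j=k_j^{1+1/p}$. Define
\[
n_j=\Big(\sum_{i=0}^2|k_j^{-i}\pa^iv_j|_p^p\Big)^{1/p}\quad(j<J),\qquad n_J=\|v_J\| .
\]
Sobolev's inequality on intervals of length $1/k_j$ gives $|\pa v_j|_\infty\le CK_jn_j$ for $j<J$. In \eqref{sys} take
\[
b_j=\sum_{i<j}v_i\quad(j<J),\qquad \Gamma_j=C_0\sum_{i\le j}K_in_i\quad(j\le J).
\]
Local solutions exist by contraction, in $W^{2,p}$ for $j<J$ and in $H$ for $j=J$. The estimate below excludes explosion.

For $j<J$, differentiate the equation up to two times and integrate by parts. The viscosity decreases $n_j$, and the transport term contributes to its drift at most
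\[
C|\pa b_j|_\infty n_j+k_j^{-2}|\pa^2b_j|_p|\pa v_j|_\infty\le Cn_j\sum_{i<j}K_in_i .
\]
For $j=J$ the contribution is at most $\frac12|\pa v|_\infty n_J$, which obeys the same bound. Fix $C_0\ge1$ large enough to absorb these terms and to ensure $\Gamma_J\ge|\pa v|_\infty$. By Lemma \ref{bands} and Young's inequality, the It\^o drift of $n_j^3$ is then at most
\[
-3K_jn_j^4+C(s_j^2+r_j^2)n_j+Cr_j^3
\le-K_jn_j^4+CK_j^{-1/3}(s_j^2+r_j^2)^{4/3}+Cr_j^3 .
\]
It follows that, for every $T$,
\[
K_j^2\av{n_j^4}_T\le CK_j^{2/3}(s_j^2+r_j^2)^{4/3}+CK_jr_j^3 .
\]
Since $\kappa>3/4$ and $\theta>1/3$, for large $p$ the right side is at most $C2^{-4\eta j}$ with some $\eta>0$.

By \eqref{U0}, $\|U^\circ\|\le C\sum_{i\le j\le J}K_in_in_j$. Therefore
\[
\av{\|U^\circ\|^2}_T^{1/2}\le C\sum_{i\le j}(K_i/K_j)^{1/2}2^{-\eta(i+j)}\le C .
\]
Also $\av{\|\pa v\|^2}\le C2^J$. Choose $J$ with $2^J\asymp\nu^{-1/2}$ and apply \eqref{D0}.
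\end{proof}

\subsection{Bounded Controls}
The last proof controls $\pa v_j$ in the supremum norm, which loses too much for a sharp power of $\rho$. We now truncate the transporting velocities instead. For continuous $u$ on $\T$ and $\Lambda>0$, let
\[
u^\Lambda(\xi)=\frac12\sup_{\xi'\in\mathbb R}\big(u(\xi')-\Lambda|\xi-\xi'|\big)+\frac12\inf_{\xi'\in\mathbb R}\big(u(\xi')+\Lambda|\xi-\xi'|\big).
\]
This function is periodic and $\Lambda$-Lipschitz, and it is odd if $u$ is odd.

\begin{Lem}\label{trunc}
Let $p\ge18$ and $0<\ell\le1$. If $|u|_p+\ell|\pa u|_p\le\Lambda\ell/2$, then $|u-u^\Lambda|_8\le C\Lambda\ell\,2^{-p/16}$, with an absolute constant $C$.
\end{Lem}

\begin{proof}
If $u^\Lambda(\xi)\ne u(\xi)$, the average of $|\pa u|^p$ over some interval with endpoint $\xi$ exceeds $\Lambda^p$. By the Hardy--Littlewood inequality, such points form a set of measure at most $C2^{-p}$.

Both $|u|$ and $|u^\Lambda|$ are bounded by $E(\xi)=\sup_{\xi'}(|u(\xi')|-\Lambda|\xi-\xi'|)$. Let $\bar u(\xi)=\sup_{[\xi,\xi+\ell]}|u|$. It is bounded by the average of $|u|+\ell|\pa u|$ over that interval, so $|\bar u|_{18}\le\Lambda\ell$. Moreover,
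\[
(E(\xi)-2\Lambda\ell)_+^{16}
\le\sum_{n\in\mathbb Z}\big(\bar u(\xi+n\ell)-\Lambda\ell(|n|+1)\big)_+^{16}
\le\sum_{n\in\mathbb Z}\frac{\bar u(\xi+n\ell)^{18}}{(\Lambda\ell)^2(|n|+1)^2}.
\]
Thus $|E|_{16}\le C\Lambda\ell$, and H\"older's inequality finishes the proof.
\end{proof}

The next lemma is a concentration estimate. Its factor $k_j^{-2/p}$ expresses the spatial self-averaging of a high band.

\begin{Lem}\label{conc}
Let $Z$ be as in Lemma \ref{bands}, let $p\ge2$ be even, and let $\gamma,\alpha>0$ and $M\ge1$. Suppose that $\mathrm{d}y=f\dd t+\mathrm{d}Z$ with $y(0)=0$, that It\^o's formula holds for $|y|_p^p$, and that $(y^{p-1},f)\le-\frac\gamma2|y|_p^p$. If
\[
(p+Mk_j^{-2/p})s_j^2+(p+M)r_j^2e^{Mr_j/\alpha}\le\tfrac12\gamma\alpha^2,
\]
then $\E\exp(M|y(t)|_p/\alpha)\le2e^{2M}$ for all $t$.
\end{Lem}

\begin{proof}
Put $n(y)=(|y|_p^p+\alpha^p)^{1/p}$, $\lambda=M/\alpha$ and $\Theta=e^{\lambda n}$. Then $|Dn|_{p'}\le1$ and
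\[
(Dn,f)\le-\tfrac\gamma2(n-\alpha),\qquad
D^2n(\zeta,\zeta)\le p\,n^{1-p}\!\int_\T y^{p-2}\zeta^2,\qquad
n^{1-p}\!\int_\T y^{p-2}\le\frac1\alpha .
\]
Along a jump, $\Theta$ grows by a factor of at most $e^{\lambda r_j}$. By Taylor's formula and Lemma \ref{bands}, the drift of $\Theta$ is at most
\[
\lambda\Theta\Big[-\frac\gamma2(n-\alpha)+\frac{(p+Mk_j^{-2/p})s_j^2+(p+M)r_j^2e^{\lambda r_j}}{2\alpha}\Big]
\le-\frac{\lambda\gamma\alpha}4\big(\Theta-2e^{2M}\big).
\]
The last inequality is checked separately for $n\ge2\alpha$ and $n<2\alpha$. Since $\Theta(0)=e^M$, localization gives $\E\Theta(t)\le2e^{2M}$.
\end{proof}

The control $U^\circ$ will exceed its bound only rarely. The $L^1$ contraction of the Burgers equation lets us cut it off at a price independent of $\nu$.

\begin{Lem}\label{cut}
Let $\rho\ge2$, $R\ge1$ and $0<\varepsilon\le1$. Let $U^\circ$ be admissible, with solution $Y$. Suppose that for all $t$
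\[
\E\big(|U^\circ(t)|_4^4+|Y(t)|_4^4\big)\le R^4,\qquad \mathbb P\big(\|U^\circ(t)\|>\rho/4\big)\le\varepsilon .
\]
Then $\cE_\nu(\rho)\le\cD_\nu(U^\circ)+C\rho R^4\varepsilon^{1/3}$.
\end{Lem}

\begin{proof}
Let $\mathcal G=\{\|U^\circ\|\le\rho/4\}$. Solve \eqref{eq} with the feedback
\[
U=U^\circ1_{\mathcal G}-\vartheta d,\qquad d=X-Y,\qquad\vartheta=\frac{\rho}{2\max(1,\|d\|)} .
\]
It is Lipschitz in $X$, and $U\in\mathscr U_\rho$. The difference $d$ starts at zero and solves
\[
\pa_td=\nu\pa^2d+\tfrac12\pa\big((X+Y)d\big)-\vartheta d-U^\circ1_{\mathcal G^c}.
\]
Testing with approximations of $\operatorname{sign}d$ gives $\av{\vartheta|d|_1}_T\le\av{|U^\circ|_11_{\mathcal G^c}}_T\le R\varepsilon^{1/2}$. Next,
\[
(U,X)-(U^\circ,Y)=-(U^\circ,Y)1_{\mathcal G^c}+(U^\circ,d)1_{\mathcal G}-\vartheta(d,Y)-\vartheta\|d\|^2 .
\]
If $\|d\|\ge1$, then $(U^\circ,d)1_{\mathcal G}\le\frac12\vartheta\|d\|^2$. Otherwise $\vartheta=\rho/2\ge1$. With $g=|U^\circ|+|Y|$, in both cases
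\[
(U,X)-(U^\circ,Y)\le\|U^\circ\|\|Y\|1_{\mathcal G^c}+\vartheta\int_\T\big(g|d|-\tfrac12d^2\big).
\]
For any $K>0$ we have $g|d|-\frac12d^2\le K|d|+g^4/(2K^2)$. Hence the time average of the right side is at most
\[
R^2\varepsilon^{1/2}+KR\varepsilon^{1/2}+C\rho R^4K^{-2}.
\]
Take $K=\varepsilon^{-1/6}$ and subtract the energy equalities \eqref{energy} for $X$ and $Y$.
\end{proof}

We now divide the control budget among the bands. For $0<\eta\le1/2$ and a small $c_1>0$, put
\begin{equation}\label{par}
\begin{gathered}
\rho_j=c_1\rho\big(2^{-\eta j}+2^{-\eta(J-j)}\big),\qquad
\gamma_j=\sqrt{\rho_jk_j},\qquad a_j=\sqrt{\rho_j/k_j},\\
\alpha_j=a_j/192,\qquad p_j=32(J-j+1),\qquad M=12J .
\end{gathered}
\end{equation}
Band $j$ will be damped at rate $\gamma_j$ and held below the amplitude $a_j$, at the price $\gamma_ja_j=\rho_j$.

\begin{Pro}\label{up2}
There is $c_1=c_1(\eta)>0$ with the following property. If $2\le\rho\le2^J$ and
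\begin{equation}\label{star}
(p_j+Mk_j^{-2/p_j})s_j^2+(p_j+M)r_j^2e^{Mr_j/\alpha_j}\le\tfrac12\gamma_j\alpha_j^2,\qquad0\le j\le J,
\end{equation}
then $\overline\cE(\rho)\le s_J^2+r_J^2+C4^{-J}$.
\end{Pro}

\begin{proof}
The ratios $\gamma_{j+1}/\gamma_j$ and $a_j/a_{j+1}$ lie in $[2^{1/4},2]$. In particular $\sum_{i<j}\gamma_i\le6\gamma_j$. In \eqref{sys} take
\[
b_j=\sum_{i<j}v_i^{\Lambda_i},\quad\Lambda_i=\frac{\gamma_i}{12},\quad\Gamma_j=\gamma_j\quad(j<J),\qquad\Gamma_J=\gamma_J+|\pa v| .
\]
Then $|\pa b_j|_\infty\le\gamma_j/2$ for $j<J$.

\emph{Step 1: concentration.} For even $p$,
\[
(y^{p-1},b\,\pa y)=-\frac1p\int_\T y^p\,\pa b,\qquad
\big(y^{p-1},\pa(by)\big)=\Big(1-\frac1p\Big)\int_\T y^p\,\pa b .
\]
So for $j<J$, Lemma \ref{conc} applies to $v_j$ and to $k_j^{-1}\pa v_j$, with parameters $p_j,\gamma_j,\alpha_j,M$. It also applies to $v_J$: the Burgers term contributes zero, and the damping $|\pa v|$ dominates the transport by $v$. In that case we first mollify $L_J$ in space, which preserves the bounds of Lemma \ref{bands}, and then use Fatou's lemma.

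Consequently all moments of $|v_j(t)|_{p_j}/a_j$ for $j\le J$, and of $|\pa v_j(t)|_{p_j}/\gamma_j$ for $j<J$, are bounded by absolute constants. Moreover, for each $t$, outside an event of probability at most $\varepsilon=2(2J+1)e^{-24J}$,
\begin{equation}\label{good}
|v_j|_{p_j}\le a_j/48\quad(j\le J),\qquad|\pa v_j|_{p_j}\le\gamma_j/48\quad(j<J).
\end{equation}

\emph{Step 2: size of the control.} When \eqref{good} holds, Lemma \ref{trunc} with $\ell=1/k_i$ gives
\[
|v_i-v_i^{\Lambda_i}|_8\le Ca_i4^{-(J-i)}\le Ca_J2^{-(J-i)},\qquad i<J .
\]
Since $b_j-Y=\sum_{i<j}(v_i^{\Lambda_i}-v_i)-\sum_{i\ge j}v_i$, we get $|b_j-Y|_8\le Ca_j$. By \eqref{U0},
\[
|U^\circ|_4\le C\sum_{j\le J}\gamma_ja_j=C\sum_{j\le J}\rho_j\le C(\eta)c_1\rho .
\]
Fix $c_1\le1$ so that this is at most $\rho/4$.

\emph{Step 3: the cut-off.} For $j<J$ we always have $|b_j|_\infty\le\gamma_j$, because $b_j$ is odd and $|\pa b_j|_\infty\le\gamma_j/2$. With the moment bounds of Step 1, this shows that Lemma \ref{cut} applies with $R\le C(1+\gamma_J^2)\le C4^J$. Its error term is at most
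\[
C2^{9J}J^{1/3}e^{-8J}\le C4^{-J}.
\]
Finally, $\av{\|\pa v\|^2}\le C\gamma_J^2$ uniformly in $\nu$. Let $\nu\to0$ in \eqref{D0}.
\end{proof}

\section{The Least Attainable Dissipation}

We can now compare the lower and upper bounds. Recall that $(\mathrm G_\kappa)$ allows $Q=0$ and that $(\mathrm J_\theta)$ allows $G=0$.

\begin{Thm}\label{main1}
If the noise \eqref{noise} is not zero, then $\underline\cE(\rho)>0$ for every $\rho>0$. Moreover, the following hold for all large $\rho$, with $\cE$ equal to either $\underline\cE$ or $\overline\cE$.
\begin{itemize}
\item[(i)] If $(\mathrm G_\kappa)$, $(\mathrm G'_\kappa)$ and $(\mathrm J_{1/2})$ hold with $1/2<\kappa<3/4$, then
\[
\cE(\rho)\asymp\rho^{-3(2\kappa-1)/(3-4\kappa)} .
\]
\item[(ii)] If $(\mathrm J_\theta)$, $(\mathrm J'_\theta)$ and $(\mathrm G_1)$ hold with $0<\theta<1/2$, then
\[
\cE(\rho)\asymp\rho^{-2\theta/(1-2\theta)} .
\]
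\item[(iii)] If $G=0$, $Q\ne0$ and $(\mathrm G_\kappa)$ holds with $\kappa>3/4$, then
\[
-\log\cE(\rho)\asymp\rho^{3/2}.
\]
\item[(iv)] If $G\ne0$, and $(\mathrm G_\kappa)$ and $(\mathrm J_\theta)$ hold with $\kappa>3/4$ and $\theta>1/2$, then
\[
-\log\cE(\rho)\asymp\sqrt\rho\,\log\rho .
\]
\end{itemize}
\end{Thm}

\begin{proof}
Positivity follows from Proposition \ref{low1}, because $\underline\cE$ is nonincreasing. The four lower bounds on $\underline\cE$ come from Propositions \ref{low1}, \ref{low2}(i) and \ref{low3}(i). Since $\underline\cE\le\overline\cE$, it remains to bound $\overline\cE$ from above.

We determine how large $J$ may be in Proposition \ref{up2}. Suppose $\kappa\ne3/4$ and $\theta\ne1/2$, and take $\eta=\min(1/2,|3-4\kappa|/5,|1-2\theta|)$. By \eqref{par},
\[
S_j:=\frac{s_j^2}{\gamma_j\alpha_j^2}\le Ck_j^{3/2-2\kappa}\rho_j^{-3/2},\qquad
R_j:=\frac{r_j}{\alpha_j}\le Ck_j^{1/2-\theta}\rho_j^{-1/2},\qquad\gamma_j\ge c\sqrt\rho .
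\]
Condition \eqref{star} follows from the two inequalities
\[
\text{(a)}\quad(p_j+Mk_j^{-2/p_j})S_j\le\tfrac14,\qquad\qquad
\text{(b)}\quad(p_j+M)R_j^2e^{MR_j}\le\tfrac14\gamma_j .
\]

If $\kappa>3/4$, then $S_j\le C\rho^{-3/2}$, so (a) holds for $J\le c\rho^{3/2}$. If $\kappa<3/4$, put $i=J-j+1$. Then $S_j\le C2^{J(3/2-2\kappa)}\rho^{-3/2}2^{-\eta i}$, while
\[
(p_j+Mk_j^{-2/p_j})2^{-\eta i}\le32i\,2^{-\eta i}+24J\,2^{-J/(16i)-\eta i}\le C+24J\,2^{-\sqrt{\eta J}/2}\le C .
\]
So in this case (a) holds for $2^J\le c\rho^{3/(3-4\kappa)}$.

If $\theta>1/2$, then $R_j\le C\rho^{-1/2}$, and we require $J\le c\sqrt\rho\log\rho$. If $\theta<1/2$, then $R_j\le C2^{J(1/2-\theta)}\rho^{-1/2}$, and we require $2^J\le c\rho^{1/(1-2\theta)}$. In either case, for small $c$,
\[
e^{MR_j}\le\rho^{1/4},\qquad(p_j+M)R_j^2\le C\log\rho,
\]
so (b) holds for large $\rho$. If $G=0$, then (b) holds for every $J$.

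We now choose $J$ as large as these restrictions allow.

(i) Use $(\mathrm J_\theta)$ with $\theta<1/2$ so close to $1/2$ that $1/(1-2\theta)>3/(3-4\kappa)$. Then we may take $2^J\asymp\rho^{3/(3-4\kappa)}$. Also $2\theta>2\kappa-1$, so $\overline\cE(\rho)\le C2^{-(2\kappa-1)J}$.

(ii) Use $\kappa=1$ and $2^J\asymp\rho^{1/(1-2\theta)}$. Then $\overline\cE(\rho)\le C2^{-2\theta J}$.

(iii), (iv) Take $J\asymp\rho^{3/2}$ and $J\asymp\sqrt\rho\log\rho$ respectively, with $\theta=1$ in (iii). Then $\overline\cE(\rho)\le C2^{-J/2}$.

In all four cases $\rho\le2^J$ for large $\rho$, as Proposition \ref{up2} requires.
\end{proof}

\begin{Thm}\label{main2}
Let the noise be as in \eqref{noise}.
\begin{itemize}
\item[(i)] If $(\mathrm G_\kappa)$ and $(\mathrm J_\theta)$ hold with $\kappa>3/4$ and $\theta>1/3$, there are admissible controls $U_\nu$ with
\[
\sup_{0<\nu\le1}\cP(U_\nu)<\infty,\qquad\lim_{\nu\to0}\cD_\nu(U_\nu)=0 .
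\]
\item[(ii)] If $(\mathrm G'_\kappa)$ holds with $\kappa\le3/4$, or $(\mathrm J'_\theta)$ holds with $\theta<1/3$, then for every $\rho>0$
\[
\inf\big\{\cD_\nu(U):\ 0<\nu\le1,\ U\text{ admissible},\ \cP(U)\le\rho^2\big\}>0 .
\]
\end{itemize}
In particular, for $L=A^{-\kappa/2}W$ with $\kappa>1/2$, controls bounded in mean square can remove the dissipation in the inviscid limit if and only if $\kappa>3/4$.
\end{Thm}

\begin{proof}
Part (i) is Proposition \ref{up1}. Part (ii) follows from Propositions \ref{low2} and \ref{low3}(ii).
\end{proof}

\begin{Rem}
For $L=A^{-3/8}W$, which is the case $\kappa=3/4$, the upper bound in Theorem \ref{main1}(i) applies with every smaller $\kappa>1/2$, since it does not use $(\mathrm G'_\kappa)$. Hence $\overline\cE(\rho)$ decays faster than any power. We do not determine its rate there, and we do not settle the endpoint $\theta=1/2$ in Theorem \ref{main1} or $\theta=1/3$ in Theorem \ref{main2}. We also do not prove that $\cE_\nu(\rho)$ converges as $\nu\to0$.
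\end{Rem}

\begin{thebibliography}{99}

\bibitem{AF} E. Acerbi and N. Fusco, Semicontinuity problems in the calculus of variations, \emph{Arch. Rational Mech. Anal.} 86 (1984), 125--145.

\bibitem{AV} S. Armstrong and V. Vicol, Anomalous diffusion by fractal homogenization, \emph{Ann. PDE} 11 (2025).

\bibitem{BGPZ} A. Bondi, F. Gozzi, E. Priola and J. Zabczyk, Mild solutions of HJB equations associated with cylindrical stable L\'evy noise in infinite dimensions, arXiv:2504.05230.

\bibitem{BK} A. Boritchev and S. Kuksin, \emph{One-Dimensional Turbulence and the Stochastic Burgers Equation}, Amer. Math. Soc., 2021.

\bibitem{CMP} L. Caravenna, E. Marconi and A. Pinamonti, H\"older regularity of continuous solutions to balance laws and applications in the Heisenberg group, \emph{SIAM J. Math. Anal.} 57 (2025).

\bibitem{CTMK} H. Choi, R. Temam, P. Moin and J. Kim, Feedback control for unsteady flow and its application to the stochastic Burgers equation, \emph{J. Fluid Mech.} 253 (1993), 509--543.

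\bibitem{CET} P. Constantin, W. E and E. S. Titi, Onsager's conjecture on the energy conservation for solutions of Euler's equation, \emph{Comm. Math. Phys.} 165 (1994), 207--209.

\bibitem{DD1} G. Da Prato and A. Debussche, Control of the stochastic Burgers model of turbulence, \emph{SIAM J. Control Optim.} 37 (1999), 1123--1149.

\bibitem{DD2} G. Da Prato and A. Debussche, Dynamic programming for the stochastic Burgers equation, \emph{Ann. Mat. Pura Appl.} 178 (2000), 143--174.

\bibitem{EKMS} W. E, K. Khanin, A. Mazel and Ya. Sinai, Invariant measures for Burgers equation with stochastic forcing, \emph{Ann. of Math.} 151 (2000), 877--960.

\bibitem{GM} S. Gautam and M. T. Mohan, Kolmogorov equations for stochastic convective Brinkman--Forchheimer equations forced by L\'evy noise and its application to infinite horizon problems, arXiv:2606.27324.

\bibitem{GJO} M. Goldman, M. Josien and F. Otto, New bounds for the inhomogenous Burgers and the Kuramoto--Sivashinsky equations, \emph{Comm. Partial Differential Equations} 40 (2015), 2237--2265.

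\bibitem{GP} F. Golse and B. Perthame, Optimal regularizing effect for scalar conservation laws, \emph{Rev. Mat. Iberoam.} 29 (2013), 1477--1504.

\bibitem{Ise} P. Isett, \emph{H\"older Continuous Euler Flows in Three Dimensions with Compact Support in Time}, Princeton Univ. Press, 2017.

\bibitem{MSS1} M. T. Mohan, K. Sakthivel and S. S. Sritharan, Dynamic programming of the stochastic Burgers equation driven by L\'evy noise, arXiv preprint, April 2022.

\bibitem{MSS2} M. T. Mohan, K. Sakthivel and S. S. Sritharan, Dynamic programming of the stochastic 2D-Navier--Stokes equations forced by L\'evy noise, arXiv:2204.08072.

\bibitem{PZ} S. Peszat and J. Zabczyk, \emph{Stochastic Partial Differential Equations with L\'evy Noise}, Cambridge Univ. Press, 2007.

\bibitem{Pin} I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, \emph{Ann. Probab.} 22 (1994), 1679--1706.

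\bibitem{Pol} A. M. Polyakov, Turbulence without pressure, \emph{Phys. Rev. E} 52 (1995), 6183--6188.

\bibitem{Shi} A. Shirikyan, Global exponential stabilisation for the Burgers equation with localised control, arXiv:1606.07752.

\bibitem{YBD} S. Yuan, D. Bl\"omker and J. Duan, Stochastic turbulence for Burgers equation driven by cylindrical L\'evy process, arXiv:2106.03434.

\end{thebibliography}

\end{document}
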